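# Near-Optimal Consensus of a Hierarchical Cyber-Physical System with Network Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much performance is given up when consensus is organized as a pyramid, in which each group reports one average and receives one common command. The agents are $n$ integrators on a connected resistive network, and the cost is disagreement plus network losses. It is shown that every such network, with weighted Laplacian $L$, admits a random pyramid of two-node groups whose coupling matrix $P$ satisfies $P\preceq L$ for every draw and $\mathbb E P^{-1}\preceq\alpha L^{-1}$. Here $\alpha=O(\log^3 n)$ if the ratios of node weights and of conductances are polynomial in $n$, while paths require $\alpha=\Omega(\log^2 n)$. As a result, a memoryless pyramid protocol has expected cost within a factor $2\alpha$ of a centralized controller that knows the future. This holds for every initial state and square-integrable disturbance fixed independently of the draw. Without disturbance the factor is $\sqrt\alpha$. Extensions to interlayer delays and to other agent dynamics are given. The results are existence statements with a large absolute constant.

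## 1. Introduction

Large cyber-physical systems are commonly run through a hierarchy. In a power system, units report to a local dispatcher, local dispatchers report to a regional one, and each level sees only aggregates. Chen, Li, Goudarzi and Xiang [1] modeled this arrangement as a pyramid. They proved that its spectrum splits by layers, found its exact delay margin, and showed that it maintains the power balance.

These results say when a given pyramid reaches consensus, but not whether a pyramid is a good controller. A physical network is in general meshed and need not have natural areas. Its optimal feedback is a dense matrix, whereas a pyramid passes one number each way across the boundary of a group.

The performance of hierarchical control has been studied in several forms. Convergence rates of prescribed hierarchies are analyzed in [2, 3, 4]. The exchange of averages is exactly optimal for certain symmetric coordination problems [5]. For general couplings, two-level designs based on clustering are proposed in [6, 7], with error bounds that depend on the plant and on the quality of the clusters. The bound in [7], for instance, concerns isotropic random initial states and grows with the weight of the cut edges and with a condition number. Truncating the optimal feedback to neighborhoods is near-optimal under uniform stabilizability, detectability and graph growth conditions [8], but it does not produce a hierarchy. To our knowledge, no earlier result gives a polylogarithmic bound on the price of a pyramid for all network topologies and all disturbances.

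This paper proves such a bound for problems in which the network enters the cost through its losses. The contributions are the following.

1. Every connected weighted Laplacian is approximated by a random pyramid, from one side for every draw and from the other side in expectation. The factor is $O(\log^3 n)$ for polynomially bounded data.
2. For integrators, the resulting protocol competes in expectation with a centralized controller that knows the disturbance in advance. Guarantees for free responses are also obtained with interlayer delays, and for identical linear agents.
3. The approximation factor cannot be below order $\log^2 n$ in general. It becomes at least linear in $n$ if randomization is forbidden, or if upper layers may not be faster than lower ones.

Section 2 formulates the problem and Section 3 describes the protocols. Section 4 contains the main results, and Section 5 treats delays and general dynamics. Section 6 discusses applications and Section 7 concludes. Proofs are collected in Appendix A.

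## 2. Mathematical formulation

### 2.1 Background in Laplacian matrix

Let $V=\{1,\dots,n\}$, $n\ge2$, be the nodes of a connected undirected graph with conductances $c_e>0$ and physical weights $a_i>0$. For a vector $m$ and $S\subseteq V$, write $m(S)=\sum_{i\in S}m_i$. Put
$$
\langle x,y\rangle=\sum_i a_ix_iy_i,\qquad \bar x_S=\frac1{a(S)}\sum_{i\in S}a_ix_i,\qquad 
\mathcal E_S(x)=\sum_{e=\{i,j\}\subseteq S}c_e(x_i-x_j)^2 .
$$
The weighted Laplacian is $(Lx)_i=a_i^{-1}\sum_jc_{ij}(x_i-x_j)$, so that $\langle x,Lx\rangle=\mathcal E_V(x)$. Its eigenvalues are $0<\lambda_2\le\dots\le\lambda_n$.

Norms and the order $\preceq$ refer to this inner product. Inverses are taken on $\mathcal X=\{x:\bar x_V=0\}$. Define $\kappa=\lambda_n/\lambda_2$, $\beta=48^2$, and
$$
\Lambda=1+\ln\frac{a(V)}{\min_i a_i},\qquad D=\lceil\log_2(\beta\Lambda^2\kappa)\rceil,\qquad \alpha=96\beta\,D\Lambda(D+\Lambda). \tag{1}
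$$
The data are *polynomially bounded* if $\max a/\min a$ and $\max c/\min c$ are at most $n^{O(1)}$. In that case $\Lambda$ and $D$ are $O(\log n)$, and $\alpha=O(\log^3n)$.

### 2.2 Hierarchical structure

A *binary pyramid* builds $V$ from singletons by $n-1$ merges. Each merge $v$ joins two disjoint sets $S,S'$, called its sides. Associate with it the vector
$$
h_v=\sqrt{\frac{a(S)a(S')}{a(S)+a(S')}}\left(\frac{\mathbf 1_S}{a(S)}-\frac{\mathbf 1_{S'}}{a(S')}\right).
$$
These Haar vectors form an orthonormal basis of $\mathcal X$. A *pyramid matrix* is an operator
$$
Px=\sum_v\mu_v\langle x,h_v\rangle h_v \tag{2}
$$
with positive *rates* $\mu_v$.

The pyramid *has $D$ tiers* if there are nested partitions $\mathcal C_0=\{V\},\mathcal C_1,\dots,\mathcal C_D$, the last into singletons, all of whose blocks are sets of the pyramid. One cyber node per block can then carry out the merges that assemble the block from its sub-blocks. A signal crosses at most $D$ interlayer links in each direction.

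### 2.3 Dynamical models

The physical layer obeys
$$
\dot x=u+w,\qquad x(0)=x_0,\qquad \sum_i a_iu_i=0, \tag{3}
$$
where $w\in L^2(0,\infty)$ is a disturbance and the constraint is the power balance. The input cannot affect the weighted mean. We therefore subtract the mean and take $x,u,w$ in $\mathcal X$. The cost is
$$
J=\int_0^\infty\Big(\|x\|^2+\langle u,L^{-1}u\rangle\Big)dt. \tag{4}
$$
The first term is the disagreement. The second is the heat dissipated in the network when the nodes draw the currents $a_iu_i$. A price on losses can be absorbed into $c$.

### 2.4 Three-layer example

Take the path $1-2-3$ with unit data. Merge nodes $1$ and $3$ at rate $1$, and then merge $\{1,3\}$ with node $2$ at rate $3$. The Haar vectors are proportional to $(1,0,-1)$ and $(1,-2,1)$, and $P=L$ exactly. The first group is not connected in the physical network, and the upper merge is the faster one.

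### 2.5 Statement of the problem

Let $J^\star(x_0,w)$ be the infimum of (4) over all balanced inputs. This is the cost of a centralized controller that knows $x_0$ and the whole of $w$ at time zero. The goal is to choose a pyramid protocol from $(a,c)$ alone whose cost is close to $J^\star$.

The pyramid may be drawn at random, once, before operation. The symbol $\mathbb E$ denotes expectation over this draw. The pair $(x_0,w)$ is arbitrary but does not depend on the draw.

## 3. Protocols

At a merge $v$ with sides $S,S'$ and gain $g_v>0$, the collecting protocol is
$$
\bar x_{S\cup S'}=\frac{a(S)\bar x_S+a(S')\bar x_{S'}}{a(S)+a(S')}.
$$
The broadcasting protocol sends to $S$ the command
$$
y_S=y_{S\cup S'}-g_v\frac{a(S')}{a(S)+a(S')}(\bar x_S-\bar x_{S'}),\qquad y_V=0,
$$
and the symmetric command to $S'$. The control protocol is $u_i=y_{\{i\}}$. In compact form,
$$
u=-\sum_vg_v\langle x,h_v\rangle h_v. \tag{5}
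$$
This input is balanced at all times.

**Remark 1.** These are the protocols of [1], with weighted intralayer edges and with collecting weights proportional to the physical weights. We allow at most two nodes in a group. Without such a restriction the question would be empty, since one group containing all nodes could implement a dense feedback.

## 4. Hierarchy model with no interlayer delay

Two preliminary lemmas are needed. For a nonnegative vector $m$, define
$$
\mathcal Q_S(m,x)=\sum_{i,k\in S}m_i\frac{a_k}{a(S)}(x_i-x_k)^2
=\sum_{i\in S}m_i(x_i-\bar x_S)^2+m(S)\operatorname{Var}_S(x), \tag{6}
$$
where $\operatorname{Var}_S(x)=a(S)^{-1}\sum_{k\in S}a_k(x_k-\bar x_S)^2$. An edge is *cut* by a partition if its ends lie in different blocks.

**Lemma 1.** *Let $R\subseteq V$ be nonempty and let $m\ge0$ on $R$. There is a random partition $\mathcal C$ of $R$ with the following property. For each edge $e\subseteq R$, let $p_e$ be the probability that it is cut, and set*
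$$
m_i'=m_i+\sum_{e\subseteq R,\ e\ni i,\ e\text{ cut}}c_ep_e,\qquad \ell(S)=1+\ln\frac{a(R)}{a(S)}.
$$
*Then, for every outcome and every $x$,*
$$
\mathcal Q_S(m',x)\le\beta\Lambda\,\ell(S)\,\mathcal E_S(x)\quad\text{for all }S\in\mathcal C, \tag{7}
$$
$$
\mathcal Q_R(m',x)\le5\,\mathcal Q_R(m,x)+200\,\mathcal E_R(x). \tag{8}
$$

**Lemma 2.** *Let $m>0$, and let $S_1,\dots,S_r$ partition $R$, ordered so that $\gamma_j=m(S_j)/a(S_j)$ is nondecreasing. For $j\ge2$, let $h_j$ be the Haar vector of the merge of $S_1\cup\dots\cup S_{j-1}$ with $S_j$. Then*
$$
\sum_{j=1}^rm(S_j)(\bar x_{S_j}-\bar x_R)^2\le\sum_{j=2}^r\gamma_j\langle x,h_j\rangle^2\le2\mathcal Q_R(m,x)+2\sum_{j=1}^r\mathcal Q_{S_j}(m,x). \tag{9}
$$

Applying the lemmas from the top down gives the main result.

**Theorem 1.** *For every connected network there is a random pyramid matrix $P$, with $D$ tiers and finitely many possible values, such that*
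$$
P\preceq L\ \text{ for every outcome},\qquad \mathbb E\,P^{-1}\preceq\alpha L^{-1}. \tag{10}
$$

The losses $\langle u,L^{-1}u\rangle$ are thus never larger than $\sum_v\langle u,h_v\rangle^2/\mu_v$, which depends only on the total injections of the groups. For each fixed $u$, this overestimate is by a factor of at most $\alpha$ in expectation.

**Remark 2.** Theorem 1 is a counterpart, for electrical energy, of the tree approximations of distances [9, 10] and of congestion [11]. Englert and Räcke [12] treat $\ell_p$ norms of link loads by splitting traffic over a mixture of trees, whereas here one tree is used alone. Random spanning forests give partitions whose averaging operators have a resolvent of $L$ as their mean [13]. An identity in the mean does not control the losses in (4), which are quadratic in the feedback matrix. This is why the first inequality in (10) is needed for every outcome.

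The top-down scheme, in which the boundary of each block is kept well connected inside the block, comes from [11, 14, 15]. Charging each step to a logarithmic ratio of sizes is in the spirit of [10, 16], and the passage from cuts to energies is Cheeger's argument. The new step is the equilibrium in Lemma 1: each edge is weighted by its own probability of being cut, and every partition used is optimal for those weights.

**Theorem 2.** *Draw $P$ as in Theorem 1 and use protocol (5) with $g_v=\sqrt{\mu_v}$. For every $x_0$ and every $w\in L^2(0,\infty)$,*
$$
\mathbb EJ\le2\alpha\,J^\star(x_0,w). \tag{11}
$$
*If $w=0$, every outcome reaches consensus exponentially, and*
$$
\mathbb EJ\le\sqrt\alpha\,J^\star(x_0,0). \tag{12}
$$

**Corollary 1.** *For any given distribution of $(x_0,w)$, there is a fixed pyramid protocol whose mean cost is at most $2\alpha$ times the mean of $J^\star$. For white noise with any given spatial covariance, there is a fixed pyramid protocol whose stationary cost is at most $\sqrt\alpha$ times that of the optimal centralized feedback.*

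The next theorem shows how far Theorem 1 could be improved. Call a pyramid matrix *ordered* if no merge has a larger rate than a merge inside one of its sides.

**Theorem 3.** *Let $n\ge3$, let all weights and conductances equal one, and suppose that a random pyramid matrix satisfies $P\preceq L$ for every outcome and $\mathbb EP^{-1}\preceq\alpha'L^{-1}$.*

1. *On the path, $\alpha'\ge\frac1{48}\ln^2(n/2)$.*
2. *On the path, if $P$ is deterministic, then $\alpha'\ge n/\pi^2$.*
3. *On the star, if $P$ is always ordered, then $\alpha'\ge n/4$.*

**Remark 3.** For polynomially bounded data, the worst-case factor in (10) is therefore determined up to one logarithm. Hierarchies are often designed with slower upper layers. The model of [1] does not impose this rule, and part 3 shows that Theorem 1 would be false with it.

## 5. The influence of interlayer delay

### 5.1 Integrator agents

Suppose that merge $v$ acts with a constant round-trip delay $T_v\le T$, equal for all of its nodes as in [1]. It is silent before time $T_v$. As a benchmark, take a centralized controller that must wait for a single round trip $\tau>0$. Let $J_\tau^\star(x_0)$ be the infimum of (4), with $w=0$, over balanced inputs that vanish on $[0,\tau)$.

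**Theorem 4.** *Draw $P$ as in Theorem 1 and use the gains $g_v=(\mu_v^{-1/2}+2T_v)^{-1}$. Let $w=0$. Every outcome reaches consensus exponentially, and for every $x_0$,*
$$
\mathbb EJ\le\max\{4\sqrt\alpha,\ 8T/\tau\}\,J_\tau^\star(x_0).
$$
*In particular, if delays arise only between the $D$ tiers and each such round trip takes at most $\tau$, the factor is $4\sqrt\alpha$.*

### 5.2 Generalization

Theorem 1 does not involve the agent dynamics, so it applies to other problems with network losses. Consider any set of feasible decisions $d$. Suppose that each has a cost $J_0(d)\ge0$ and produces a square-integrable injection $z_d(t)\in\mathcal X$. For $X=L$ or $X=P$, put
$$
J_X(d)=J_0(d)+\int_0^\infty\langle z_d,X^{-1}z_d\rangle\,dt.
$$

One instance consists of identical agents $\dot\xi_i=A\xi_i+Bu_i$ with scalar outputs $z_i=C\xi_i+Fu_i$ and
$$
J_0=\int_0^\infty\sum_ia_i\big(\xi_i^TW_1\xi_i+u_i^TW_2u_i\big)dt. \tag{13}
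$$
Here $(A,B)$ is stabilizable, $W_1,W_2\succ0$, and all signals have weighted mean zero. Let $K(\mu)$ be the optimal gain of one agent for the running cost $\xi^TW_1\xi+u^TW_2u+z^2/\mu$.

**Theorem 5.** *Draw $P$ as in Theorem 1. If $d_P$ minimizes $J_P$ for each outcome, then*
$$
\mathbb EJ_L(d_P)\le\alpha\inf_dJ_L(d).
$$
*In the instance (13), this bound is achieved from every initial state by the pyramid feedback*
$$
u_i=-\sum_vh_v(i)\,K(\mu_v)\sum_ja_jh_v(j)\,\xi_j. \tag{14}
$$

## 6. Applications

In power sharing among storage units, $a_i$ is a capacity, $x_i$ is a state of charge, and $w_i$ is the local net generation per unit of capacity. The following cases assume polynomially bounded data.

**Case 1 (comparison with neighbor consensus).** Under $u=-gLx$, an initial eigenvector with eigenvalue $\lambda$ has cost ratio $\frac12\big(g\sqrt\lambda+1/(g\sqrt\lambda)\big)$. For every $g$, this is at least $\kappa^{1/4}/2$ at $\lambda_2$ or at $\lambda_n$. On a uniform feeder that is of order $\sqrt n$. By (12), the pyramid has expected ratio $O(\log^{3/2}n)$ from each initial state on every network.

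**Case 2 (renewable generation).** The disturbance may be concentrated at a few sites and correlated in space and time. Bound (11) holds without any model of it. Even perfect forecasts combined with instantaneous central control can beat the expected cost of the pyramid only by a factor $O(\log^3n)$.

**Case 3 (dispatch with losses).** Let the units have arbitrary nonnegative generation costs and output limits. By Theorem 5, the losses can be replaced by a sum of squares of group imbalances. An optimal dispatch for this tree-structured model is within $O(\log^3n)$ of the true optimum in expectation.

## 7. Conclusions

For consensus with network losses and polynomially bounded data, a random pyramid is within a polylogarithmic factor of centralized control in expectation, whatever the topology and the disturbance. The constant in (1) has not been optimized and is too large to certify a particular design. The construction uses a fixed point theorem, and no polynomial-time algorithm is claimed.

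It remains open whether the best factor in (10) is of order $\log^2n$. It is also open whether one deterministic pyramid can achieve a polylogarithmic version of (12) for all initial states at once.

## Appendix A. Proofs of lemmas and theorems

### Proof of Lemma 1

All edges in this proof lie in $R$.

*Step 1: the equilibrium.* Given numbers $p_e\in[0,1]$ and a partition $\mathcal C$ of $R$, define
$$
\sigma_i=\sum_{e\ni i}c_ep_e^2,\qquad b_i=\sum_{e\ni i,\ e\text{ cut}}c_ep_e,\qquad \nu=m+\tfrac12\sigma+b,
$$
and
$$
\psi(S)=2\sqrt\Lambda-\sqrt{\ell(S)},\qquad F_p(\mathcal C)=\sum_{S\in\mathcal C}\psi(S)\,\nu(S).
$$
Since $1\le\ell(S)\le\Lambda$, we have $\sqrt\Lambda\le\psi\le2\sqrt\Lambda$. Moreover, $\psi$ is increasing under inclusion.

Let $\Gamma(p)$ be the convex hull of the cut indicator vectors of the partitions that minimize $F_p$. It is nonempty, convex and compact. The map $\Gamma$ has a closed graph, because there are finitely many partitions and $F_p$ is continuous in $p$. Kakutani's theorem [17] states that such a set-valued self-map of a compact convex set in Euclidean space has a point $p\in\Gamma(p)$.

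Hence there is a random partition that cuts each edge $e$ with probability $p_e$, and all of whose outcomes minimize $F_p$. For this partition,
$$
\mathbb E\,b=\sigma,\qquad m'=m+b\le\nu. \tag{A.1}
$$
Fix an outcome $\mathcal C$. For disjoint sets $U,U'$, let $W(U,U')$ be the sum of $c_ep_e$ over the edges between them.

*Step 2: splitting a block.* Let $S\in\mathcal C$, $\ell=\ell(S)$ and $\pi_i=a_i/a(S)$. Split $S$ into nonempty sets $U,U'$. This cannot decrease $F_p$, so
$$
(\psi(S)-\psi(U))\nu(U)+(\psi(S)-\psi(U'))\nu(U')\le(\psi(U)+\psi(U'))W(U,U').
$$
Since $\ell(U)=\ell-\ln\pi(U)\ge\ell+\pi(U')$ and $\pi(U')\le\ell$,
$$
\psi(S)-\psi(U)\ge\sqrt{\ell+\pi(U')}-\sqrt\ell\ge\frac{\pi(U')}{3\sqrt\ell}.
$$
The same holds with $U$ and $U'$ exchanged. Therefore
$$
\nu(U)\pi(U')+\nu(U')\pi(U)\le12\sqrt{\Lambda\ell}\;W(U,U').
$$
For a function $\phi$ on $S$, take $U=\{\phi>t\}$ and integrate over $t$. This gives
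$$
\sum_{i,k\in S}\nu_i\pi_k|\phi_i-\phi_k|\le12\sqrt{\Lambda\ell}\sum_{e=\{i,j\}\subseteq S}c_ep_e|\phi_i-\phi_j|. \tag{A.2}
$$
Put $f=x-\bar x_S$ and $\phi=f|f|$. Then
$$
\tfrac12(f_i-f_j)^2\le|\phi_i-\phi_j|\le|f_i-f_j|(|f_i|+|f_j|).
$$
For any $S\subseteq R$ and any $f$, the Cauchy–Schwarz inequality gives
$$
\sum_{e=\{i,j\}\subseteq S}c_ep_e|f_i-f_j|(|f_i|+|f_j|)\le\Big(2\,\mathcal E_S(f)\sum_{i\in S}\sigma_if_i^2\Big)^{1/2}. \tag{A.3}
$$
Write $Q=\mathcal Q_S(\nu,x)$. Since $\sigma\le2\nu$, (6) gives $\sum_{i\in S}\sigma_if_i^2\le2Q$. Now (A.2) and (A.3) yield
$$
Q/2\le24\sqrt{\Lambda\ell\,\mathcal E_S(x)\,Q}.
$$
Thus $Q\le48^2\Lambda\ell\,\mathcal E_S(x)$. As $m'\le\nu$, this proves (7).

*Step 3: forming a new block.* Let $U\subseteq R$ be nonempty. Replace $\mathcal C$ by the partition consisting of $U$ and the nonempty sets $S\setminus U$. If $S(i)$ denotes the block of $i$, then
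$$
F_p=\sum_i\psi(S(i))\big(m_i+\tfrac12\sigma_i\big)+\sum_{e=\{i,j\}\text{ cut}}c_ep_e\big(\psi(S(i))+\psi(S(j))\big).
$$
The replacement has the following effects.

- The terms of nodes outside $U$, and of edges with both ends outside $U$, do not increase.
- The factor $\psi$ of a node in $U$ increases by at most $\sqrt\Lambda$.
- The term of an edge leaving $U$ increases by at most $4\sqrt\Lambda\,c_ep_e$.
- Each previously cut edge inside $U$ saves at least $2\sqrt\Lambda\,c_ep_e$.

By minimality,
$$
2\sum_{e\subseteq U,\ e\text{ cut}}c_ep_e\le m(U)+\tfrac12\sigma(U)+4W(U,R\setminus U).
$$
Adding the cut edges that leave $U$, we obtain
$$
b(U)\le m(U)+\tfrac12\sigma(U)+5W(U,R\setminus U).
$$
For an arbitrary $f$ on $R$, take $U=\{f^2>t\}$ and integrate over $t>0$. Set
$$
Z=\sum_i\sigma_if_i^2,\qquad Y=\sum_im_if_i^2+50\,\mathcal E_R(f).
$$
Using (A.3) on $R$, and $5\sqrt{2\mathcal E Z}\le50\mathcal E+Z/4$, we get
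$$
\sum_ib_if_i^2\le\sum_im_if_i^2+\tfrac12Z+5\sqrt{2\mathcal E_R(f)Z}\le Y+\tfrac34Z. \tag{A.4}
$$
This holds for every outcome, and neither $Y$ nor $Z$ depends on the outcome. Taking expectations and using (A.1) gives $Z\le Y+\frac34Z$, that is, $Z\le4Y$. Substituting back in (A.4) shows that, for every outcome,
$$
\sum_im_i'f_i^2\le5\sum_im_if_i^2+200\,\mathcal E_R(f).
$$
Apply this to $f=x-x_k$ and average over $k\in R$ with weights $a_k/a(R)$. This proves (8). ∎

### Proof of Lemma 2

Put $y_j=\bar x_{S_j}-\bar x_R$ and $A_j=a(S_1\cup\dots\cup S_j)$, and let $z_j$ be the mean of $x-\bar x_R$ on this union. Then $z_1=y_1$ and $z_r=0$. For $j\ge2$,
$$
\langle x,h_j\rangle^2=a(S_j)y_j^2+A_{j-1}z_{j-1}^2-A_jz_j^2.
$$
Summation by parts gives
$$
\sum_{j=2}^r\gamma_j\langle x,h_j\rangle^2=\sum_{j=1}^rm(S_j)y_j^2+\sum_{j=1}^{r-1}(\gamma_{j+1}-\gamma_j)A_jz_j^2. \tag{A.5}
$$
The last sum is nonnegative, which proves the left inequality in (9).

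For $j<r$, average $x-\bar x_R$ over $S_1\cup\dots\cup S_j$ and over its complement in $R$. Averaging does not increase the norm, so
$$
\frac{A_jA_r}{A_r-A_j}z_j^2\le A_r\operatorname{Var}_R(x).
$$
The last sum in (A.5) is therefore at most
$$
\operatorname{Var}_R(x)\sum_{j<r}(\gamma_{j+1}-\gamma_j)(A_r-A_j)=\operatorname{Var}_R(x)\sum_j(\gamma_j-\gamma_1)a(S_j)\le m(R)\operatorname{Var}_R(x).
$$
For the first sum, use
$$
m(S_j)y_j^2\le2\sum_{i\in S_j}m_i(x_i-\bar x_R)^2+2\sum_{i\in S_j}m_i(x_i-\bar x_{S_j})^2.
$$
Together with (6), these bounds give the right inequality. ∎

### Proof of Theorem 1

*Construction.* Start with $\mathcal C_0=\{V\}$ and $m^0=\lambda_2a$. Given $\mathcal C_k$ and $m^k$, apply Lemma 1 independently in each $R\in\mathcal C_k$ with the vector $2m^k$. The new blocks form $\mathcal C_{k+1}$, and the new vectors form $m^{k+1}$. In particular, $m^{k+1}\ge2m^k$.

For $R\in\mathcal C_k$, let $\ell_k(R)$ be the value of $\ell$ relative to its parent block, and put $\ell_0(V)=1$. Then
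$$
\mathcal Q_R(m^k,x)\le\beta\Lambda\,\ell_k(R)\,\mathcal E_R(x). \tag{A.6}
$$
For $k\ge1$ this is (7). For $k=0$ it follows from $\mathcal Q_V(m^0,x)=2\lambda_2\|x-\bar x_V\|^2\le2\mathcal E_V(x)$. Combining (8) with (A.6),
$$
\mathcal Q_R(m^{k+1},x)\le10\,\mathcal Q_R(m^k,x)+200\,\mathcal E_R(x)\le11\beta\Lambda\,\ell_k(R)\,\mathcal E_R(x). \tag{A.7}
$$

Suppose that some $R\in\mathcal C_D$ has at least two nodes. Choose $x\ne0$ supported on $R$ with $\bar x_R=0$. Since $m^D\ge2^D\lambda_2a$, (A.6) gives
$$
2^{D+1}\lambda_2\|x\|^2\le\beta\Lambda^2\lambda_n\|x\|^2,
$$
contrary to (1). Thus $\mathcal C_D$ consists of singletons.

For each $k<D$ and $R\in\mathcal C_k$, merge the sub-blocks of $R$ as in Lemma 2, using $m^{k+1}$ and the rates $\gamma_j$. This defines a pyramid matrix $P_0$ with $D$ tiers and finitely many possible values.

*The bound for every outcome.* Apply the right inequality in (9), followed by (A.6) and (A.7). Since $\mathcal E_S=0$ for singletons,
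$$
\langle x,P_0x\rangle\le24\beta\Lambda\sum_{k=0}^{D-1}\sum_{R\in\mathcal C_k}\ell_k(R)\,\mathcal E_R(x).
$$
The blocks that contain a given edge form a chain $V=R_0\supseteq\dots\supseteq R_j$ with $j<D$. Along this chain the logarithms telescope:
$$
\sum_{k=0}^j\ell_k(R_k)=j+1+\ln\frac{a(V)}{a(R_j)}\le D+\Lambda.
$$
Hence
$$
P_0\preceq24\beta\Lambda(D+\Lambda)\,L. \tag{A.8}
$$

*The bound in expectation.* Fix $u\in\mathcal X$ and put $q(S)=\sum_{i\in S}a_iu_i$. Let $S^+$ denote the parent of a block $S$. Telescoping $x_i-\bar x_V$ along the blocks of $i$ gives
$$
\langle u,x\rangle=\sum_{k=1}^D\sum_{S\in\mathcal C_k}q(S)(\bar x_S-\bar x_{S^+}).
$$
Take $x=P_0^{-1}u$. The Cauchy–Schwarz inequality and the left inequality in (9) give
$$
\langle u,P_0^{-1}u\rangle\le\sum_{k=1}^D\sum_{S\in\mathcal C_k}\frac{q(S)^2}{m^k(S)}. \tag{A.9}
$$
Let $I_e$ be the current on edge $e$ induced by the potential $L^{-1}u$. Then $\sum_eI_e^2/c_e=\langle u,L^{-1}u\rangle$. Also, $q(S)$ is the net current through the set $\partial S$ of edges leaving $S$.

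Let $k(e)$ be the first index at which $e$ is cut. Let $\theta_e>0$ be the value of $p_e$ in the application of Lemma 1 that cut it. Because the vectors are doubled at each step,
$$
m^k(S)\ge\sum_{e\in\partial S}2^{k-k(e)}c_e\theta_e\qquad(S\in\mathcal C_k).
$$
By the Cauchy–Schwarz inequality,
$$
\frac{q(S)^2}{m^k(S)}\le\sum_{e\in\partial S}2^{k(e)-k}\frac{I_e^2}{c_e\theta_e}.
$$
For each $k\ge k(e)$, the edge $e$ lies in the boundary of two blocks of $\mathcal C_k$. Summing the geometric series in (A.9),
$$
\langle u,P_0^{-1}u\rangle\le4\sum_e\frac{I_e^2}{c_e\theta_e}.
$$
Condition on the steps before the $k$th. If $e$ is still uncut, it is cut at step $k$ with probability $p_e$, and in that event $\theta_e=p_e$. Therefore $\mathbb E[\mathbf 1_{\{k(e)=k\}}/\theta_e]\le1$, and so $\mathbb E[1/\theta_e]\le D$. It follows that
$$
\mathbb EP_0^{-1}\preceq4D\,L^{-1}.
$$
Together with (A.8), this shows that $P=P_0/(24\beta\Lambda(D+\Lambda))$ satisfies (10). ∎

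### Proof of Theorem 2 and Corollary 1

Extend all signals by zero to negative times. For any input of finite cost, the Fourier transforms satisfy $j\omega\hat x-\hat u=f$, where $f=x_0+\hat w$. For $X\succ0$, diagonalization and the Cauchy–Schwarz inequality give
$$
\min_{j\omega\hat x-\hat u=f}\Big(\|\hat x\|^2+\langle\hat u,X^{-1}\hat u\rangle\Big)=\langle f,(\omega^2+X)^{-1}f\rangle. \tag{A.10}
$$
By Parseval's identity,
$$
J^\star\ge\frac1{2\pi}\int\langle f,(\omega^2+L)^{-1}f\rangle\,d\omega.
$$

The protocol is $u=-P^{1/2}x$. Since $L^{-1}\preceq P^{-1}$, we have $\langle u,L^{-1}u\rangle\le\|x\|^2$. Hence
$$
J\le2\int_0^\infty\|x\|^2dt=\frac1\pi\int\langle f,(\omega^2+P)^{-1}f\rangle\,d\omega.
$$
The minimizer of (A.10) for $X=L$ does not depend on the draw. Using it as a trial point for $X=P$, and applying (10) with $\alpha\ge1$, we obtain
$$
\mathbb E\langle f,(\omega^2+P)^{-1}f\rangle\le\alpha\langle f,(\omega^2+L)^{-1}f\rangle.
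$$
This proves (11).

Let $w=0$. Then $x(t)=e^{-tP^{1/2}}x_0$ decays exponentially, and $J\le\langle x_0,P^{-1/2}x_0\rangle$. The scalar Riccati equation of each eigenmode of $L$ shows that the optimal feedback is $u=-L^{1/2}x$, with
$$
J^\star(x_0,0)=\langle x_0,L^{-1/2}x_0\rangle.
$$
Every random self-adjoint $X$ satisfies $(\mathbb EX)^2\preceq\mathbb EX^2$, and the square root is operator monotone. Taking $X=P^{-1/2}$ yields
$$
\mathbb EP^{-1/2}\preceq\sqrt\alpha\,L^{-1/2}, \tag{A.11}
$$
which proves (12).

For the corollary, average (11) or (12) over the given distribution, and select an outcome of $P$ whose cost is at most the mean. Under a stabilizing linear feedback, the stationary cost for white noise of covariance $\Sigma$ equals the mean cost from a centered initial state of covariance $\Sigma$. The feedback $u=-L^{1/2}x$ is optimal for both problems. ∎

### Proof of Theorem 3

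Number the merges so that $\mu_1\le\dots\le\mu_{n-1}$. Suppose that the smaller side of a merge has $s$ nodes. Up to sign, its Haar vector is at least $(2s)^{-1/2}$ on that side and nonpositive elsewhere. Some edge leaves that side, so
$$
\langle h,Lh\rangle\ge\frac1{2s}\ge\frac1n. \tag{A.12}
$$

*Part 1.* Among the sides of any $j$ merges, there are $j+1$ disjoint ones. Thus at most $n/s$ merges have both sides of size at least $s$. In any collection of merges, the $j$th largest of the smaller sides therefore has at most $n/j$ nodes. By (A.12),
$$
\sum_{j\le k}\langle h_j,Lh_j\rangle\ge\sum_{j\le k}\frac j{2n}\qquad\text{for all }k.
$$
Since $1/\mu_j$ is nonincreasing, summation by parts gives
$$
\operatorname{tr}(LP^{-1})\ge\frac1{2n}\sum_j\frac j{\mu_j}. \tag{A.13}
$$

Let $f_i=i-(n+1)/2$ and $N=\lfloor(n-1)/2\rfloor$. The $2k$ sides of $k$ merges are pairwise nested or disjoint. A vector in the span of $h_1,\dots,h_k$ thus takes at most $2k+1$ values.

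Any $r$ distinct integers have total squared deviation at least $(r^3-r)/12$ from any constant. By convexity, the squared distance from $f$ to this span satisfies, for $0\le k\le N$,
$$
\sum_{j>k}\langle f,h_j\rangle^2\ge\frac1{12}\left(\frac{n^3}{(2k+1)^2}-n\right)\ge\frac{n^3}{24}\sum_{j=k+1}^N\frac1{j^3}.
$$
The last step uses $2N+1\le n$ and $(2j-1)^{-2}-(2j+1)^{-2}\ge1/(2j^3)$. Another summation by parts gives
$$
n\ge\langle f,Lf\rangle\ge\langle f,Pf\rangle\ge\frac{n^3}{24}\sum_{j\le N}\frac{\mu_j}{j^3}.
$$
Multiply this by (A.13) and apply the Cauchy–Schwarz inequality:
$$
n\operatorname{tr}(LP^{-1})\ge\frac{n^2}{48}\Big(\sum_{j\le N}\frac1j\Big)^2\ge\frac{n^2}{48}\ln^2\frac n2.
$$
Since $\mathbb E\operatorname{tr}(LP^{-1})\le\alpha'n$, part 1 follows.

*Part 2.* Here $P\preceq L\preceq\alpha'P$. The first inequality gives $\mu_1\le\lambda_2\le\pi^2/n^2$. The second, with (A.12), gives $1/n\le\alpha'\mu_1$.

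*Part 3.* The star has exactly one eigenvalue above $1$. Since $P\preceq L$, at most one rate exceeds $1$. In an ordered pyramid, such a rate must belong to a merge of two singletons.

Let $u$ be the indicator of the center minus $1/n$. Then $Lu=nu$ and $\|u\|^2=1-1/n\ge2/3$. A merge of two singletons has $\langle u,h\rangle^2\le\frac12\le\frac34\|u\|^2$. Hence, for every outcome,
$$
\langle u,P^{-1}u\rangle\ge\tfrac14\|u\|^2=\tfrac n4\langle u,L^{-1}u\rangle.\qquad∎
$$

### Proof of Theorem 4

The coordinates $\eta_v=\langle x,h_v\rangle$ satisfy $\dot\eta_v(t)=-g_v\eta_v(t-T_v)$ with zero history. Since $g_vT_v\le1/2$, for $\operatorname{Re}s\ge0$ we have
$$
|s+g_ve^{-sT_v}|\ge|s+g_v|-g_vT_v|s|\ge\tfrac12|s+g_v|.
$$
Each mode is therefore exponentially stable, in agreement with the margin $g_vT_v<\pi/2$ of [1]. By Parseval's identity, $\int_0^\infty\eta_v^2\,dt\le2\eta_v(0)^2/g_v$.

Because $g_v^2\le\mu_v$ and $L^{-1}\preceq P^{-1}$, the total losses are at most $\sum_v\int\eta_v^2\,dt$. Thus
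$$
J\le4\sum_v\frac{\eta_v(0)^2}{g_v}\le4\langle x_0,P^{-1/2}x_0\rangle+8T\|x_0\|^2.
$$
The benchmark is $J_\tau^\star=\tau\|x_0\|^2+\langle x_0,L^{-1/2}x_0\rangle$, so the bound follows from (A.11). For the last statement, take $T=D\tau$ and note that $8D\le4\sqrt\alpha$. ∎

### Proof of Theorem 5

For any fixed decision $d$, the first inequality in (10) and the optimality of $d_P$ give
$$
J_L(d_P)\le J_P(d_P)\le J_P(d).
$$
The second inequality in (10) gives $\mathbb EJ_P(d)\le\alpha J_L(d)$. Taking the infimum over $d$ proves the bound.

In the instance (13), pass to the orthonormal coordinates $\xi_v=\sum_ja_jh_v(j)\xi_j$, and likewise for $u$ and $z$. The dynamics become $n-1$ uncoupled copies of one agent, and
$$
J_P=\sum_v\int_0^\infty\big(\xi_v^TW_1\xi_v+u_v^TW_2u_v+z_v^2/\mu_v\big)dt.
$$
This is minimized by $u_v=-K(\mu_v)\xi_v$, which is (14). ∎
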